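# Epi-convergence of discretized Bolza problems via cell averages and Fatou's lemma

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives short self-contained proofs of the three theorems of Mordukhovich and Pennanen on Mosco epi-convergence of Euler discretizations of the generalized Bolza problem. The lower estimate is proved for lower semicontinuous integrands that are convex in the velocity and have a subquadratic lower bound. The upper estimate is proved, for continuous costs with a quadratic upper bound, in two settings: bounded Lipschitzian differential inclusions with a free right endpoint, and separated state and velocity constraints with a convex velocity term. All the proofs rest on averaging over grid cells and on Fatou's lemma. No semicontinuity theorem for integral functionals and no approximation theorem for differential inclusions is invoked. Read literally, the original statements need small corrections. We make them and show by examples that none can be omitted.

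**Keywords** Generalized problem of Bolza · Euler discretization · Mosco epi-convergence · Differential inclusions · Fatou's lemma

## 1 Introduction and statement of the problem

The subject of this paper is the passage from discrete to continuous time in the generalized problem of Bolza. Let $X:=W^{1,2}([a,b];\mathbb R^n)$, and let
$$\varphi\colon\mathbb R^n\times\mathbb R^n\to(-\infty,\infty],\qquad f\colon\mathbb R^n\times\mathbb R^n\times[a,b]\to(-\infty,\infty]$$
be lower semicontinuous (l.s.c.) jointly in their variables. The problem is to minimize
$$J[x]:=\varphi(x(a),x(b))+\int_a^b f(z(t))\,dt,\qquad z(t):=(x(t),\dot x(t),t),\tag{1.1}$$
over $x\in X$. Infinite values encode *endpoint* and *dynamic constraints*. As usual, $\infty-\infty=\infty$ in sums and integrals.

For $k\in\mathbb N$ put $h_k:=(b-a)/k$. The *nodes* $t_j^k:=a+jh_k$ divide $[a,b]$ into the *$k$-cells* $[t_j^k,t_{j+1}^k)$, the last of which we take to be closed. Let $s^k(t)$ be the left endpoint of the $k$-cell containing $t$, and let $X^k\subset X$ consist of the arcs that are affine on each $k$-cell. To a sequence $x^k\in X$ we attach the triples
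$$z^k(t):=\big(x^k(s^k(t)),\dot x^k(t),s^k(t)\big).$$
The *discrete approximation* of (1.1) is
$$J^k[x^k]:=\varphi(x^k(a),x^k(b))+\int_a^b f(z^k(t))\,dt\quad\text{if }x^k\in X^k,\tag{1.2}$$
with $J^k:=\infty$ outside $X^k$. The functionals $J^k$ *Mosco epi-converge* to $J$ if, at each $x\in X$,
$$\liminf_{k\to\infty}J^k[x^k]\ge J[x]\quad\text{whenever }x^k\to x\text{ weakly in }X,\tag{1.3}$$
$$\limsup_{k\to\infty}J^k[x^k]\le J[x]\quad\text{for some }x^k\to x\text{ in the norm of }X.\tag{1.4}$$
This property implies that weak limits of discrete minimizers solve the original problem; see [1].

Mordukhovich and Pennanen [10] gave conditions for (1.3) in their Theorem 2.2 and for (1.4) in their Theorems 3.1 and 3.3. Their proofs rely on two substantial results: Ioffe's semicontinuity theorem [8] and Mordukhovich's theorem on strong approximation of trajectories [9]. Our *aim* is to dispense with both. Besides Fatou's lemma and basic integration theory, we need only that an l.s.c. convex function $\mathbb R^n\to(-\infty,\infty]$ is the supremum of its affine minorants [12, Theorem 12.1].

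Semicontinuity results of the kind behind (1.3) have been proved by Mazur's theorem [5], by duality for integral functionals [13], by Young measures [2], and, for continuous integrands, by the theorems of Egorov and Luzin [14]. Closest to our argument are Cesari's averaging over short intervals [4] and the blow-up method of Fonseca and Müller [7], which extract a limit of the running costs and then differentiate it. We borrow their localization. We also use the standard quadratic perturbation of the integrand, and a stability property of affine minorants that is a form of Cesari's property (Q); see [5,11]. The simplification is that no limit cost is constructed. We average the costs over a second grid and apply Fatou's lemma twice, so that no subsequences, convex combinations or measurable selections appear.

For differential inclusions we use the projection algorithm of [9]. Its analysis there, and more recently in [3], involves an auxiliary sequence of arcs, the averaged modulus of continuity of [6], and recursive error estimates. We project the cell averages of the given velocity, and one pointwise inequality replaces that analysis. For separated constraints, the use of interpolation and Jensen's inequality comes from [10].

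Our statements are those of [10], up to the following corrections.

- The lower growth condition must hold at the nodes, as well as almost everywhere (Remark 2.3).
- For inclusions, the regularity assumptions must hold on a neighborhood of the trajectory, and the continuity of the cost must cover its velocities (Remark 3.3).
- For separated constraints, one must exclude arcs along which the two parts of the running cost have integrals $-\infty$ and $+\infty$ (Remark 3.5).

Section 2 treats (1.3) and Section 3 treats (1.4). Mosco epi-convergence follows whenever the hypotheses of Theorem 2.2 hold together with those of Theorem 3.2, or with those of Theorem 3.4 at every arc.

## 2 Lower epi-convergence via averaging on a second grid

For a function $u$ on $[a,b]$ that is integrable, or measurable and nonnegative, let $P_ku(t)$ be the mean value of $u$ over the $k$-cell containing $t$. Clearly
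$$\int_a^bP_ku\,dt=\int_a^bu\,dt.\tag{2.1}$$
We first record two elementary facts.

**Lemma 2.1** (averaging and sampling) *Let $x\in X$.*

(i) *$P_k\dot x(t)\to\dot x(t)$ at each point $t$ where $x$ is differentiable, hence a.e.*

(ii) *If $x^k\to x$ weakly in $X$, then $x^k\to x$ and $x^k\circ s^k\to x$ uniformly.*

*Proof* If the $k$-cell containing $t$ has endpoints $p\le t\le q$, then $h_kP_k\dot x(t)=x(q)-x(p)=h_k\dot x(t)+o(h_k)$. This gives (i).

In (ii), the arcs converge pointwise and $M:=\sup_k\int_a^b|\dot x^k|^2dt$ is finite. The Cauchy–Schwarz inequality gives $|x^k(t)-x^k(s)|^2\le M|t-s|$. Thus the arcs are equicontinuous, so they converge uniformly, and $|x^k\circ s^k-x^k|^2\le Mh_k\to0$. □

**Theorem 2.2** (lower estimate for integrands convex in the velocity) *Let $f(x,v,t)$ be convex in $v$. Suppose that*
$$f(x,v,t)\ge-\gamma(|x|^2+t^2)-\theta(|v|)\quad\text{for all }x,v\in\mathbb R^n,\ t\in T,\tag{2.2}$$
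*where $T\subset[a,b]$ has full measure and contains all the nodes, $\gamma\in\mathbb R$, and $\theta\colon\mathbb R_+\to\mathbb R_+$ is nondecreasing with $\theta(\alpha)/\alpha^2\to0$ as $\alpha\to\infty$. Then (1.3) holds at every $x\in X$.*

*Proof* Let $x^k\to x$ weakly. Put $M:=\sup_k\int_a^b|\dot x^k|^2dt$, and let $B$ be a ball containing the values of $x$ and of all the $x^k$. Fix $\varepsilon>0$. By (2.2) there is a constant $\kappa$ such that
$$L(y,v,s):=f(y,v,s)+2\varepsilon|v|^2+\kappa\ \ge\ \varepsilon|v|^2\quad\text{on }B\times\mathbb R^n\times T.\tag{2.3}$$
The functions $c:=L\circ z$ and $c_k:=L\circ z^k$ are therefore nonnegative a.e. We claim that, at every point $t$ where $x$ is differentiable,
$$c(t)\le\liminf_{m\to\infty}\,\liminf_{k\to\infty}\,P_mc_k(t).\tag{2.4}$$

Take any affine function $\ell$ with $\ell(v)<L(x(t),v,t)$ for all $v$. The set
$$\{(y,v,s)\in B\times\mathbb R^n\times T\mid L(y,v,s)\le\ell(v)\}$$
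is bounded by (2.3). Since $L$ is l.s.c., the inequality $L\le\ell$ persists on its closure. The projection of this closure to the $(y,s)$-space is thus a compact set that misses $(x(t),t)$. Hence $L(y,\cdot,s)>\ell$ for all $(y,s)\in B\times T$ near $(x(t),t)$.

By Lemma 2.1(ii), it follows that for all large $m$ and $k$ we have $c_k\ge\ell(\dot x^k)$ a.e. on the $m$-cell containing $t$. Averaging over this cell gives
$$P_mc_k(t)\ge\ell\big(P_m\dot x^k(t)\big).$$
Here $P_m\dot x^k(t)$ is the difference quotient of $x^k$ across the cell. It tends to $P_m\dot x(t)$ as $k\to\infty$, and the latter tends to $\dot x(t)$ as $m\to\infty$. So the right-hand side of (2.4) is at least $\ell(\dot x(t))$. Since $L(x(t),\cdot,t)$ is convex and l.s.c., the supremum of $\ell(\dot x(t))$ over all such $\ell$ equals $c(t)$, whether this value is finite or not. This proves (2.4).

Now integrate (2.4), apply Fatou's lemma twice, and use (2.1):
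$$\int_a^bc\,dt\le\liminf_{m\to\infty}\,\liminf_{k\to\infty}\int_a^bP_mc_k\,dt=\liminf_{k\to\infty}\int_a^bc_k\,dt.$$
By the definition of $L$, this yields
$$-\infty<\int_a^bf(z)\,dt\le\liminf_{k\to\infty}\int_a^bf(z^k)\,dt+2\varepsilon M.$$
Let $\varepsilon\downarrow0$ and add the inequality $\varphi(x(a),x(b))\le\liminf_k\varphi(x^k(a),x^k(b))$, which holds because $\varphi$ is l.s.c. We obtain (1.3). □

**Remark 2.3** (growth at the nodes) In [10, Theorem 2.2] the bound (2.2) is stated only for a.e. $t$, although the proof there uses it for all $t$. The nodes cannot be left out. Take $n=1$, $[a,b]=[0,1]$ and $\varphi=0$, and define
$$f(0,0,t):=0\ \ (0\le t\le1),\qquad f(-k^{-1/2},k^{1/2},0):=-k\ \ (k\in\mathbb N),$$
with $f:=\infty$ elsewhere. This function is l.s.c., convex in $v$, and nonnegative for $t>0$. The arcs $x^k(t):=\min\{k^{1/2}t-k^{-1/2},0\}$ belong to $X^k$ and converge weakly to $0$. Yet $J^k[x^k]=-1<0=J[0]$.

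## 3 Upper epi-convergence via averaged velocities

We now construct the sequences required in (1.4). If $J[x]=\infty$, the constant sequence will do, so only arcs with $J[x]<\infty$ need attention. Write $\delta(\cdot;A)$ for the function equal to $0$ on $A$ and to $\infty$ elsewhere.

In both classes of problems below, the integrand contains a real-valued term $f_0$ that satisfies, for some $\gamma,\beta\in\mathbb R$,
$$f_0(x,v,t)\le\gamma(|x|^2+|v|^2+t^2)+\beta\quad\text{for all }(x,v,t).\tag{3.1}$$
One lemma handles this term in both cases.

**Lemma 3.1** (limit of the finite cost) *Let $x^k\in X^k$ converge to $x$ in norm, with $\dot x^k\to\dot x$ a.e. If $f_0$ satisfies (3.1) and is continuous at $z(t)$ for a.e. $t$, then*
$$\limsup_{k\to\infty}\int_a^bf_0(z^k)\,dt\le\int_a^bf_0(z)\,dt.$$

*Proof* Lemma 2.1(ii) gives $z^k\to z$ a.e., and so $f_0(z^k)\to f_0(z)$ a.e. By (3.1), the functions $K(1+|\dot x^k|^2)-f_0(z^k)$ are nonnegative for a suitable constant $K$. Apply Fatou's lemma to them and use $\int_a^b|\dot x^k|^2dt\to\int_a^b|\dot x|^2dt$. □

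The first class consists of problems governed by *differential inclusions*:
$$\varphi(x_a,x_b)=\varphi_0(x_a,x_b)+\delta(x_a;\Omega),\qquad f(x,v,t)=f_0(x,v,t)+\delta(v;F(x,t)).\tag{3.2}$$
Here $\varphi_0$ is real-valued, and the sets $\Omega$ and $F(x,t)$ are closed. No convexity is assumed. An arc is *feasible* if $x(a)\in\Omega$ and $\dot x(t)\in F(x(t),t)$ a.e.

**Theorem 3.2** (upper estimate for Lipschitzian differential inclusions) *Let (3.1) and (3.2) hold. Suppose that each feasible arc $x$ takes its values in an open set $U$ such that:*

- *$\varphi_0$ is continuous on $U\times U$, and $f_0$ is continuous at $z(t)$ for a.e. $t$;*
- *for some constants $M,\lambda$ and all $y,y'\in U$ and $t\in[a,b]$, the set $F(y,t)$ is nonempty, lies in the closed ball of radius $M$ about $0$, and is within Hausdorff distance $\lambda|y-y'|$ of $F(y',t)$;*
- *for a.e. $t$, each mapping $F(y,\cdot)$ with $y\in U$ is Hausdorff continuous at $t$.*

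*Then (1.4) holds at every $x\in X$.*

*Proof* Let $J[x]<\infty$, so that $x$ is feasible. Put $G(y,t):=F(y,t)$ for $y\in U$ and $G(y,t):=\mathbb R^n$ otherwise. Define $x^k\in X^k$ cell by cell, starting from $x^k(a):=x(a)$. Its slope on the cell beginning at $t_j^k$ is a point of $G(x^k(t_j^k),t_j^k)$ nearest to the value of $P_k\dot x$ on that cell.

Each slope is either a value of $P_k\dot x$ or an element of some $F(y,t)$ with $y\in U$. Hence $|\dot x^k|\le M$ and $e_k:=|\dot x^k-\dot x|\le2M$ a.e. Writing $s:=s^k(t)$ and $y:=x^k(s)$, we have for a.e. $t$
$$\begin{aligned}
e_k(t)&\le|P_k\dot x(t)-\dot x(t)|+\operatorname{dist}\big(P_k\dot x(t);G(y,s)\big)\\
&\le2|P_k\dot x(t)-\dot x(t)|+\operatorname{dist}\big(\dot x(t);G(y,s)\big)\\
&\le2|P_k\dot x(t)-\dot x(t)|+\operatorname{dist}\big(\dot x(t);F(x(t),s)\big)+\lambda\Big(Mh_k+\int_a^te_k\,d\tau\Big).
\end{aligned}$$
The last step is trivial if $y\notin U$. If $y\in U$, it follows from the Lipschitz condition and the bound $|y-x(t)|\le Mh_k+\int_a^te_k\,d\tau$.

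The first two terms in the last line tend to zero for a.e. $t$, by Lemma 2.1(i) and by the continuity of $F(x(t),\cdot)$ at $t$. Fatou's lemma, applied to $2M-e_k$, shows that $e:=\limsup_ke_k$ satisfies
$$e(t)\le\lambda\int_a^te\,d\tau\quad\text{a.e.}$$
Iterating from $e\le2M$ gives $e(t)\le2M\lambda^i(t-a)^i/i!$ for every $i$, so $e=0$ a.e. Thus $\dot x^k\to\dot x$ a.e. and boundedly, and therefore $x^k\to x$ in norm.

Since $x([a,b])$ is a compact subset of the open set $U$, the arc $x^k$ stays in $U$ for large $k$. Its slopes then belong to the corresponding values of $F$, and
$$J^k[x^k]=\varphi_0(x(a),x^k(b))+\int_a^bf_0(z^k)\,dt.$$
Lemma 3.1 and the continuity of $\varphi_0$ give (1.4). □

**Remark 3.3** (the set $U$) In [10, Theorem 3.1] the set $U$ is not declared open, and $f_0$ is required to be continuous on $U\times U\times[a,b]$. The evident intention, covered by Theorem 3.2, is that $U$ is open and that the second factor contains the velocities. Both points matter, as the following examples with $n=1$ and $[a,b]=[0,1]$ show.

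(a) Let $\Omega=\{0\}$, $F=\{1-t\}$ and $f_0=0$. Let $\varphi_0=1$ for $x_b>1/2$ and $\varphi_0=0$ otherwise. The only feasible arc has cost $0$ and range $U=[0,1/2]$, and $\varphi_0=0$ on $U\times U$. The only discrete trajectory ends at $1/2+1/(2k)$ and has cost $1$.

(b) Let $\Omega=\{2\}$, $F=\{1\}$, $\varphi_0=0$ and $U=(3/2,4)$. Choose an open set $O$ of measure less than $1/2$ containing the rationals. Let $f_0=1$ when $v<3/2$ and $t\in O$, and $f_0=0$ otherwise. Then $f_0=0$ on $U\times U\times[0,1]$ and $\inf J<1/2$, while $J^k\ge1$.

Nonemptiness of the values of $F$ is no extra restriction. For any $t$, take $t_i\to t$ with $\dot x(t_i)\in F(x(t_i),t_i)$. By (3.1) and the lower semicontinuity of $f$, a cluster point of these bounded velocities lies in $F(x(t),t)$. The Lipschitz condition then makes $F(y,t)$ nonempty for all $y\in U$.

The second class allows *arbitrary endpoint constraints*, while the state and velocity constraints are *separated*:
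$$f(x,v,t)=f_0(x,v,t)+\delta(x;C(t))+g(v).\tag{3.3}$$

**Theorem 3.4** (upper estimate under separated constraints) *Let $f$ have the form (3.3), where $f_0$ is continuous and satisfies (3.1), the mapping $C$ has closed graph, and $g\colon\mathbb R^n\to(-\infty,\infty]$ is convex and l.s.c. Then (1.4) holds at every $x\in X$ for which*
$$\int_a^bf_0(z)\,dt>-\infty\quad\text{or}\quad\int_a^bg(\dot x)\,dt<\infty.\tag{3.4}$$
*In particular, it holds at every $x\in X$ if $f_0$ is bounded below by a quadratic function.*

*Proof* Let $J[x]<\infty$. Then $x(t)\in C(t)$ a.e., hence for all $t$, because $x$ is continuous and $C$ has closed graph. The positive part of $f_0(z)$ is integrable by (3.1). The negative part of $g(\dot x)$ is integrable because $g$ has an affine minorant. So (3.4) allows us to split the integral:
$$J[x]=\varphi(x(a),x(b))+\int_a^bf_0(z)\,dt+\int_a^bg(\dot x)\,dt,$$
and the last term is finite.

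Let $x^k\in X^k$ agree with $x$ at the nodes. Then $\dot x^k=P_k\dot x\to\dot x$ a.e. Computing cell by cell, we find
$$\int_a^b|\dot x^k-\dot x|^2dt=\int_a^b|\dot x|^2dt-\int_a^b|\dot x^k|^2dt.$$
By Fatou's lemma, the right-hand side has nonpositive upper limit. Hence $x^k\to x$ in norm.

The arc $x^k$ has the same endpoints as $x$ and satisfies the state constraint at the nodes. Jensen's inequality $g(P_k\dot x)\le P_k(g(\dot x))$ and (2.1) therefore give
$$J^k[x^k]\le\varphi(x(a),x(b))+\int_a^bf_0(z^k)\,dt+\int_a^bg(\dot x)\,dt.$$
Lemma 3.1 completes the proof. □

**Remark 3.5** (cancellation of infinite integrals) Condition (3.4) is not stated in [10, Theorem 3.3], whose proof tacitly splits the integral. If $J$ is *defined* by integrating the terms of (3.3) separately, then $J[x]=\infty$ whenever (3.4) fails, and Theorem 3.4 gives (1.4) at every arc. With definition (1.1), the condition cannot be dropped, even when $f$ is nonnegative and convex in $v$.

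To see this, take $n=1$, $[a,b]=[0,1]$ and $\bar x(t):=-\frac32(1-t)^{2/3}$, which belongs to $X$. Put
$$\psi(v,t):=\big(\max\{v-(1-t)^{-1/3},0\}\big)^6\ \ (t<1),\qquad\psi(v,1):=0.$$
This function is continuous and convex in $v$, and $0\le\psi\le v^6$. Let
$$f_0:=\psi-v^6,\qquad g(v):=v^6,\qquad C(t):=\{\bar x(t)\},\qquad\varphi:=\delta(x_b;\{0\}).$$
All the hypotheses of Theorem 3.4 other than (3.4) hold, and $J[\bar x]=0$. An arc with finite $J^k$ must agree with $\bar x$ at all the nodes, so its slope on the last cell is $\frac32k^{1/3}$. That cell alone contributes $k^{-1}\big(\frac12k^{1/3}\big)^6=k/64$, and the other cells contribute nonnegative amounts. Thus $\inf J^k\to\infty$, and (1.4) fails at $\bar x$.
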